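# Exact Minimax Risk for Precision Matrices with Mixed Factor Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai, Uematsu and Matsuda (2022) study $N$ series over $T$ periods, driven by strong observable factors, sparse latent factors and noise with a sparse covariance matrix. They state that the precision matrix can be estimated as fast as the noise covariance. We show that this fails for every estimator when $N=T$. We then find the exact limiting minimax risk in spectral norm, for independent Gaussian observations, known numbers and strengths of factors, and noise eigenvalues bounded below by one. If some latent factor is strong, $N/T\to\gamma$, and the unknown noise covariance is sufficiently sparse, the limit is $\max_{\kappa>0}\gamma^{1/2}\kappa^{3/2}/\{(1+\kappa)(\gamma+\kappa)\}$, which is $3\sqrt3/16$ at $N=T$. If all latent factors are weak, the noise covariance is diagonal, and no entrywise bound is placed on the observable loadings, the limit is $\frac12\sqrt{\gamma/(1+\gamma)}$. In this case $\gamma$ is the limit of an explicit multiple of $N_1\log(N/N_1)/T$, where $N_1$ is the sparsity of the strongest latent factor. Explicit estimators attain both limits.

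**Keywords:** Minimax lower bound, Observable factors, Sparsity-induced weak factor model, Collinear loadings, Shrinkage.

## 1 Introduction

Portfolio choice and generalized least squares require the inverse of a large covariance matrix. Factor models make this inverse estimable even when the dimension $N$ exceeds the sample size $T$. For sparse idiosyncratic covariances, Fan et al. (2011) prove spectral-norm consistency when the factors are strong and observable. Fan et al. (2013) prove it for their POET estimator when the factors are strong and latent.

Dai, Uematsu and Matsuda (2022), henceforth DUM, allow both kinds of factor. Their extended POET (ePOET) regresses out the observable factors, fits the sparsity-induced weak factor model of Uematsu and Yamagata (2023) to the residuals, and thresholds what remains. Their Theorem 4.6 gives the precision matrix the same rate as the idiosyncratic covariance. From it they conclude that estimation can be more accurate when observable factors are present. (We refer to the August 2022 discussion paper and have not examined later versions.)

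The mixed model has a difficulty that neither pure model has. DUM restrict the observable and latent loadings separately, so a combination of the two may nearly cancel. Cancellation is natural when an observable factor is an imperfect proxy, because the part of the true factor that it misses returns as a latent factor with similar loadings. What survives is a spike of order one, which matters for the inverse but whose direction cannot be learned accurately.

We compute the exact cost. When the noise eigenvalues are at least one, the data-free guess $I/2$ has error at most $1/2$. At $N=T$, with one strong factor of each kind, the best possible worst-case error tends to $3\sqrt3/16\approx0.325$, whereas Theorem 4.6 of DUM asserts $O(N^{-1/2}\log N)$. We obtain the whole risk curve as a function of $N/T$. We obtain a second, different curve when all latent factors are weak and the noise covariance is diagonal. Its lower bound uses the fact that DUM do not bound the entries of the observable loadings. Neither result restricts the gap between the latent strengths.

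The closest earlier work concerns spiked covariance matrices without observable factors. Cai et al. (2015) find the minimax rate, up to constants, for the precision matrix under sparse spikes. Donoho et al. (2018) derive optimal eigenvalue shrinkers for many losses, including ours. Donoho and Ghorbani (2018) treat condition number loss, where several spikes must be balanced against each other. We borrow their reduction to two-dimensional blocks. In our model, however, the factor behind the small spike can be recovered, so the experiment is a regression and there is no spectral detection threshold. The sparse constant comes from the normal means theory of Donoho et al. (1992), and we use the standard block prior described by Johnstone (2019). For latent weak factors, Zhu (2019) gives lower bounds for other targets, and Fan et al. (2024) give upper bounds. We know of no earlier exact minimax risk for a mixed factor model.

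### 1.1 Notations and organization

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and maximum norms, $\sigma_k$ for the $k$th largest singular value, and $\preceq$ for the Loewner order. Scalar functions such as $x_+=\max(x,0)$ act on symmetric matrices through their eigenvalues. On data and loading matrices, a subscript $i$ or a set $S$ selects cross-sectional units: columns of a $T\times N$ matrix, and rows of a loading matrix. The projector onto the column space of $X$ is $P_X$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one.

Section 2 gives the model and Section 3 the estimators. Section 4 states the main results, Section 5 applies them to ePOET, and Section 6 concludes. The proofs are in the appendix.

## 2 Model

We observe independent copies $(x_t,y_t)$, $t=1,\dots,T$, of
$$y_t=Ax_t+Bf_t+e_t, \tag{2.1}$$
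where $x_t\sim N(0,I_r)$, $f_t\sim N(0,I_K)$ and $e_t\sim N(0,\Sigma_e)$ are independent. The numbers $r,K\ge1$ are fixed and known. In matrix form, $Y=XA'+U$ and $U=FB'+E$. Our estimators use $X$ only through $P_X$, so an unknown covariance of $x_t$ would change nothing.

Write $A=(a_1,\dots,a_r)$, $B=(b_1,\dots,b_K)$, $L=(A,B)$ and $p=r+K$. The target is the inverse of
$$\Sigma=LL'+\Sigma_e .$$

The $k$th latent factor loads on at most $N_k=\lfloor N^{\alpha_k}\rfloor$ series, where $1\ge\alpha_1\ge\dots\ge\alpha_K>0$. Its loadings are bounded by $c_b$ and satisfy $\|b_k\|^2\ge d^2N_k$, for constants $0<d<c_b$. We distinguish two cases and set
$$\gamma_N=\begin{cases}N/T,&\alpha_1=1\quad\text{(Case 1)},\\[2pt] 2(1-d^2/c_b^2)\,N_1\log(N/N_1)/T,&\alpha_1<1\quad\text{(Case 2)}.\end{cases} \tag{2.2}$$
Except in Corollary 4.1, we assume $\gamma_N\to\gamma\in(0,\infty)$.

### 2.1 A spike concealed by two factors

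For orthogonal vectors $\beta,\delta$ and an angle $\varphi$, let
$$a_1=\beta\cos\varphi-\delta\sin\varphi,\qquad b_1=\beta\sin\varphi+\delta\cos\varphi. \tag{2.3}$$
Then $a_1a_1'+b_1b_1'=\beta\beta'+\delta\delta'$. Both factors can be very strong while $\|\delta\|$ stays bounded. For white noise, $\Sigma^{-1}$ then contains the term $-\delta\delta'/(1+\|\delta\|^2)$.

In general, let $\kappa_1\ge\dots\ge\kappa_p\ge0$ be the eigenvalues of $L'\Sigma_e^{-1}L$, and put $\mu_j=\kappa_j/(1+\kappa_j)$. The difficulty arises when some $\kappa_j$ is of order one.

## 3 Estimation Methodology

The first three steps follow the order of ePOET, with principal components in place of its penalized fit. Screening before principal components goes back to Johnstone and Lu (2009). Put $\omega_N=(\log N/N_K)^{1/2}$.

**Step 1.** Compute $\hat U=(I-P_X)Y$ and $\hat A=T^{-1/2}Y'X(X'X)^{-1/2}$. Thus $\hat A\hat A'$ is the second moment matrix of the least squares fitted values.

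**Step 2.** In Case 1 let $S_1=\{1,\dots,N\}$. In Case 2 let
$$S_1=\{i:\max_{j\ne i}|\hat U_i'\hat U_j|/T>1/\log N\}.$$
Let $\hat F/\sqrt T$ consist of the $K$ leading left singular vectors of $\hat U_{S_1}$, completed orthogonally to $X$ if the rank is too small. Put $\hat B=\hat U'\hat F/T$ and $\hat E=\hat U-\hat F\hat B'$.

**Step 3.** In Case 1, soft-threshold the off-diagonal entries of $\hat E'\hat E/T$ at $C_\tau\omega_N$, for a sufficiently large constant $C_\tau$. In Case 2, set them to zero. Raise any eigenvalue below one to one. Call the result $\hat\Sigma_e$, and put $W=\hat\Sigma_e^{-1/2}$.

**Step 4 (Case 1).** Let $(\hat\lambda_j,\hat v_j)$, $j\le p$, be the leading eigenpairs of $\hat\Gamma=W(\hat A\hat A'+\hat B\hat B')W$. Put $\hat\mu_j=(\hat\lambda_j-\gamma)_+/\{1+(\hat\lambda_j-\gamma)_+\}$. For $g\in[0,1/2]$ and $\mu\in[0,1]$, define
$$\phi(g,\mu)=g^2+w(\mu)(\mu-2g)_+,\qquad w(\mu)=\frac{\gamma\mu(1-\mu)}{\mu+\gamma(1-\mu)}. \tag{3.1}$$
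Let $\hat g$ minimize $\max_j\phi(g,\hat\mu_j)$, and set
$$\hat\Omega_1=W\Big\{(1-\hat g)I-\sum_{j\le p}(\hat\mu_j-2\hat g)_+\hat v_j\hat v_j'\Big\}W. \tag{3.2}$$

**Step 4 (Case 2).** Put $\ell=\log(N/N_1)$, $\tau^2=(2\ell+\sqrt\ell)/T$ and $S_2=\{i:\|(W\hat B)_i\|>\tau\}$. Let $\Pi$ project onto the span of the columns of $W\hat A$ and the coordinate vectors indexed by $S_2$. With $J=\Pi W(\hat A,\hat B)$ and $\theta=\{\gamma/(1+\gamma)\}^{1/2}$, set
$$M_\pm=\{I+(1\pm\theta)^2JJ'\}^{-1}-\tfrac12(\theta^2\pm\theta)(I-\Pi),\qquad \hat\Omega_2=\tfrac12W(M_++M_-)W. \tag{3.3}$$

Both estimators may lower the estimated precision in directions where no factor was found, since the unlearned part of $\delta$ lies among those directions.

## 4 Theoretical Properties

Fix $\bar c\ge1$, $q\in[0,1)$ and a sequence $m_N\ge1$. Let $\Theta$ be the set of $(A,B,\Sigma_e)$ satisfying the following conditions.

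**Assumption 4.1** *Each $b_k$ has at most $N_k$ nonzero entries and satisfies $\|b_k\|^2\ge d^2N_k$. Moreover, $\|B\|_{\max}\le c_b$ and $B'B$ is diagonal.*

**Assumption 4.2** *$A'A\succeq d^2N I_r$.*

**Assumption 4.3** *$I\preceq\Sigma_e=(\sigma_{ij})\preceq\bar cI$ and $\max_i\sum_j|\sigma_{ij}|^q\le m_N$, with $0^0=0$.*

These correspond to the structural parts of Assumptions 4.1, 4.5(f) and 4.2 of DUM. The lower bound $I\preceq\Sigma_e$ fixes the units. The minimax risk is
$$\mathcal R_{NT}=\inf_{\hat\Omega}\sup_\Theta \mathbb E\|\hat\Omega-\Sigma^{-1}\|,$$
where the infimum runs over all functions of $(X,Y)$. Since $0\preceq\Sigma^{-1}\preceq I$, we always have $\mathcal R_{NT}\le1/2$.

### 4.1 Case 1: A strong latent factor exists

Define
$$\rho_1(\gamma)=\max_{\kappa>0}\frac{\gamma^{1/2}\kappa^{3/2}}{(1+\kappa)(\gamma+\kappa)}. \tag{4.1}$$
Differentiation shows that the maximizer is $\kappa^*=\{1+\gamma+(1+14\gamma+\gamma^2)^{1/2}\}/2$. In particular, $\rho_1(1)=3\sqrt3/16$.

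**Theorem 4.1** *In Case 1, $\liminf\mathcal R_{NT}\ge\rho_1(\gamma)$. This remains true if $\Sigma_e=I$ is known, $F$ is revealed, and $\|A\|_{\max}\le c_b$ is imposed.*

**Theorem 4.2** *In Case 1, suppose that*
$$m_N\omega_N^{1-q}\to0. \tag{4.2}$$
*Then, uniformly over $\Theta$,*
$$\mathbb E\|\hat\Omega_1-\Sigma^{-1}\|\le\min_{0\le g\le1/2}\max_{j\le p}\phi(g,\mu_j)^{1/2}+o(1)\le\rho_1(\gamma)+o(1). \tag{4.3}$$
*Hence $\mathcal R_{NT}\to\rho_1(\gamma)$.*

Condition (4.2) is implied by condition (4.15) of DUM, and their restriction (4.11) on the strengths is not needed. Not knowing the latent factors or the noise covariance therefore adds nothing to the limiting minimax risk.

The estimator also adapts to easy instances. Taking $g=0$ in (4.3) shows that it is consistent whenever $\max_j\min(\kappa_j,1/\kappa_j)\to0$. This covers well-separated loadings as well as exactly collinear ones.

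### 4.2 Case 2: All latent factors are weak

Define
$$\rho_2(\gamma)=\frac12\sqrt{\frac{\gamma}{1+\gamma}}.$$

**Theorem 4.3** *In Case 2, $\liminf\mathcal R_{NT}\ge\rho_2(\gamma)$. This remains true if $\Sigma_e=I$ is known and $F$ is revealed.*

**Theorem 4.4** *In Case 2, let $q=0$ and $m_N=1$, so that $\Sigma_e$ is an unknown diagonal matrix. Then $\sup_\Theta\mathbb E\|\hat\Omega_2-\Sigma^{-1}\|\le\rho_2(\gamma)+o(1)$. Hence $\mathcal R_{NT}\to\rho_2(\gamma)$.*

The factor $1-d^2/c_b^2$ in (2.2) is the largest fraction of the $N_1$ loadings that can be too small to locate. The others must be large to supply the strength $d^2N_1$.

The example behind Theorem 4.3 has observable loadings of size $(N/N_1)^{1/2}$. DUM's assumptions allow this, but an entrywise bound on $A$ would exclude it. The size is needed only for Assumption 4.2. With $\varphi=\pi/4$, the same proof gives the same lower bound for an observable factor that has bounded loadings and is as weak as the first latent factor.

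**Corollary 4.1** *Assume (4.2) in Case 1, or $q=0$ and $m_N=1$ in Case 2, and let $T$ be any sequence of sample sizes. Then $\mathcal R_{NT}\to0$ if and only if $\gamma_N\to0$. If $\gamma_N\to\infty$, then $\mathcal R_{NT}\to1/2$, so the constant $I/2$ is asymptotically minimax.*

## 5 Examples

### 5.1 A counterexample for every estimator

**Corollary 5.1** *Let $r=K=1$, $\alpha_1=1$, $T=N$ and $\Sigma_e=I$. For every estimator $\hat\Omega$, there is a sequence of models with bounded loadings, satisfying the hypotheses of Theorem 4.6 of DUM, along which*
$$\liminf P(\|\hat\Omega-\Sigma^{-1}\|>0.3)>0.$$

That theorem asserts an error of order $N^{-1/2}\log N$ w.h.p., so it is false as stated. The gap is in DUM's Lemma A.26, which uses $\lambda_{\min}(AA')\ge c_aN$ although $AA'$ has rank $r$. The separate bounds on $A'A$ and $B'B$ give no lower bound on $L'L$.

### 5.2 An observable factor that is a proxy

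Let $r=K=1$, $a_1=b_1=b$ and $\Sigma_e=I$, in Case 1. Then $y_t=b(x_t+f_t)+e_t$ has a single factor, for which $x_t$ is a noisy proxy.

**Proposition 5.1** *In this model, $\hat\Omega_1$ is consistent. Let $\tilde\Sigma=\hat A\hat A'+\tilde b\tilde b'+\tilde\Sigma_e$, where $\tilde b$ is any function of $(X,\hat U)$. If $\|\tilde b\|/\|b\|\to1$ and $\|\tilde\Sigma_e-I\|\to0$ in probability, then*
$$\|\tilde\Sigma^{-1}-\Sigma^{-1}\|\ge\frac{\gamma}{2+\gamma}-o_p(1).$$

The ePOET estimator has this form for every penalty. It therefore fails here whenever its components are consistent in this sense, because the estimation error in the loadings creates a spike that does not exist. For $\gamma>2$ it does worse than $I/2$. For comparison, DUM's portfolio study has $N/T=395/126$.

## 6 Conclusion

Near-collinearity between observable and latent loadings limits the estimation of a precision matrix, even if the latent factors are revealed. Under the conditions of Corollary 4.1, uniform consistency holds exactly when $T\gg N$ in Case 1 and $T\gg N_1\log N$ in Case 2. At the boundary, the risks are $\rho_1$ and $\rho_2$. The lower bounds extend to any larger class, including classes of mixing processes. We have not determined the exact risk for serially dependent errors, or for non-diagonal $\Sigma_e$ in Case 2. The results concern the spectral norm and do not imply that any particular portfolio is estimated poorly.

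## A Proofs of the Main Results and Lemmas

The matrices $\hat\Omega_1$, $\hat\Omega_2$ and $\Sigma^{-1}$ have norm at most one. It therefore suffices to prove the upper bounds in probability along an arbitrary sequence in $\Theta$. For matrices, $o_p(1)$ refers to the spectral norm.

We use two standard facts (Vershynin, 2018, Chapters 2 and 4) about a $T\times n$ matrix with independent $N(0,\Sigma_0)$ rows, where $n\le N$ and $\log N=o(T)$. W.h.p. its norm is at most $C\|\Sigma_0\|^{1/2}(\sqrt T+\sqrt n)$. If the variances are bounded, its sample covariances are w.h.p. all within $C(\log N/T)^{1/2}$ of their means.

### A.1 Lemmas common to both cases

Write $\Phi(M)=(I+MM')^{-1}$. Note that $\Phi(MO)=\Phi(M)$ for orthogonal $O$.

**Lemma A.1**

*(a) If $\|Q-I\|$, $\|R-I\|$ and $\|\Xi\|$ are at most $\varepsilon\le1/2$, then $\|\Phi(Q(M+\Xi)R)-\Phi(M)\|\le C\varepsilon$ for an absolute constant $C$.*

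*(b) If $M_1'M_1\succeq\sigma^2I$ and $\tilde M_1'\tilde M_1\succeq\sigma^2I$, then*
$$\|\Phi(M_1,M_2)-\Phi(\tilde M_1,M_2)\|\le2\|\tilde M_1-M_1\|(1+\|M_2\|^2)^{1/2}/\sigma .$$

*Proof:* (a) Adding $\Xi$, or multiplying by $R$, changes $(\|x\|^2+\|M'x\|^2)^{1/2}$ by a factor in $[1-\varepsilon,1+\varepsilon]$. Inversion reverses the Loewner order and $\Phi\preceq I$, so $\Phi$ changes by $O(\varepsilon)$. For $Q$, use $\Phi(QM)=(Q')^{-1}\{(Q'Q)^{-1}+MM'\}^{-1}Q^{-1}$.

(b) Put $H=M_1'\Phi(M_2)M_1\succeq\sigma^2(1+\|M_2\|^2)^{-1}I$. The Woodbury identity gives $\Phi(M_1,M_2)M_1=\Phi(M_2)M_1(I+H)^{-1}$. The squared norm of this matrix is at most $\|H(I+H)^{-2}\|\le\|H^{-1}\|$. The same argument applies to $\tilde M_1$. With $\Delta=\tilde M_1-M_1$, the difference to be bounded is $\Phi(M_1,M_2)(M_1\Delta'+\Delta\tilde M_1')\Phi(\tilde M_1,M_2)$. □

In Case 1 let $S_0=\{1,\dots,N\}$. In Case 2 let $S_0$ index the nonzero rows of $B$, so that $|S_0|\le KN_1=o(T)$. In both cases, $\|E_{S_0}\|\le C\sqrt T$ w.h.p.

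**Lemma A.2** *Under the conditions of Theorem 4.2 or 4.4:*

*(a) In Case 2, $S_1$ equals w.h.p. the set obtained by restricting both $i$ and $j$ to $S_0$ in Step 2.*

*(b) $\|\hat FO-F\|=o_p(\sqrt T)$ for an orthogonal matrix $O$ depending on $(\hat F,F)$.*

*(c) $\|\hat\Sigma_e-\Sigma_e\|\le Cm_N\omega_N^{1-q}$ w.h.p.*

*Proof:* In Case 2, the off-diagonal entries of $\hat U'\hat U/T$ are w.h.p. within $o(1/\log N)$ of those of $BB'$. This gives (a). It also gives $|(BB')_{ij}|\le2/\log N$ for $i\notin S_1$ and $j\neq i$. Since $BB'b_k=\|b_k\|^2b_k$, such $i$ satisfy
$$|b_{ik}|\le\frac{2c_bN_k/\log N+Kc_b^3}{d^2N_k}=o(1).$$
Deleting these rows changes each normalized column $b_k/\|b_k\|$ by $o(1)$. Hence $\sigma_K(B_{S_1})\ge d\sqrt{N_K}/2$ w.h.p. In Case 1 this bound is immediate.

Let $P$ project onto the columns of $(I-P_X)F$, and let $\hat P=\hat F\hat F'/T$. We have $\hat U_{S_1}=(I-P_X)(FB_{S_1}'+E_{S_1})$. By Weyl's inequality, $\sigma_K(\hat U_{S_1})\ge c\sqrt{TN_K}$ w.h.p. The two projectors have equal rank, so
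$$\|\hat P-P\|=\|(I-P)\hat P\|\le\frac{\|(I-P)\hat U_{S_1}\|}{\sigma_K(\hat U_{S_1})}\le\frac{\|E_{S_0}\|}{\sigma_K(\hat U_{S_1})}\le CN_K^{-1/2}.$$
The matrix $F/\sqrt T$ is within $o_p(1)$ of an orthonormal basis of the range of $P$. This proves (b).

Next,
$$\hat E_i-E_i=(P-\hat P)U_i-(P_X+P)E_i.$$
W.h.p., $\max_i(\|U_i\|+\|E_i\|)\le C\sqrt T$. Also $\max_i\|(P_X+P)E_i\|\le C\sqrt{\log N}$ w.h.p., because this projector has rank $p$ and is independent of $E$. Since $N_K=O(T)$, the Cauchy–Schwarz inequality yields $\|\hat E'\hat E/T-\Sigma_e\|_{\max}\le C\omega_N$.

For $C_\tau\ge C$, each thresholded entry has error at most $\min(|\sigma_{ij}|,2C_\tau\omega_N)$. In Case 2 the off-diagonal errors are zero. Summing along rows gives the bound in (c). Raising eigenvalues to one at most doubles it, because $\Sigma_e\succeq I$. □

The estimators do not change when $\hat F$ is replaced by $\hat FO$, so we take $O=I$ below.

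For the lower bounds, let $\Sigma_e=I$. Fix mutually orthogonal vectors $\beta,a_2,\dots,a_r,b_2,\dots,b_K$, and let $\mathcal H$ be their orthogonal complement. Draw $\delta\in\mathcal H$ from a prior and define $a_1,b_1$ by (2.3). Then $A'A$ and $B'B$ are diagonal, and $\Sigma^{-1}$ acts on $\mathcal H$ as $I-\delta\delta'/(1+\|\delta\|^2)$.

Put $h_t=f_{t1}\cos\varphi-x_{t1}\sin\varphi\sim N(0,1)$. The component of $y_t$ in $\mathcal H$ is $\delta h_t$ plus white noise. Given $(X,F)$, the other component is independent of it and does not involve $\delta$. Thus the posterior of $\delta$ given $\mathcal D=(X,F,Y)$ is its posterior given $h$ and
$$D=\delta+\xi/\|h\|, \tag{A.1}$$
where $\xi$ is standard normal on $\mathcal H$ and independent of $(\delta,h)$. Note that $\|h\|^2/T\to1$ in probability.

**Lemma A.3** *Suppose the parameter lies in $\Theta$ with prior probability tending to one. Let $\eta,z\in\mathcal H$ be orthogonal random unit vectors, with $\eta$ a function of $\mathcal D$. Then every function $\hat\Omega$ of $\mathcal D$ satisfies*
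$$\sup_\Theta\mathbb E\|\hat\Omega-\Sigma^{-1}\|\ge\mathbb E\frac{(z'\delta)(\eta'\delta)}{1+\|\delta\|^2}-2\,\mathbb E\|\mathbb E(z\mid\mathcal D)\|-o(1).$$
*The same holds with $\Theta$ replaced by any subset whose prior probability tends to one.*

*Proof:* Replacing $\hat\Omega$ by zero when $\|\hat\Omega\|>2$ does not increase the loss, and makes it at most 3. The supremum is then at least the prior average minus $o(1)$. Now use $\|\hat\Omega-\Sigma^{-1}\|\ge z'\hat\Omega\eta-z'\Sigma^{-1}\eta$ and $\mathbb E(z'\hat\Omega\eta)=\mathbb E\{\mathbb E(z\mid\mathcal D)'\hat\Omega\eta\}$. □

### A.2 Case 1: A strong latent factor exists

*Proof:* [Theorem 4.1] Give each $b_k$ with $\alpha_k<1$ its own $N_k$ coordinates, with entries $c_b$. On $N-o(N)$ of the other coordinates, their number being a multiple of $2^p$, choose $p$ orthogonal sign vectors. Multiply them by a fixed $c\in(d,c_b)$. Use them for $a_2,\dots,a_r$, for the remaining $b_k$ with $k\ge2$, and for $\beta/\sqrt2$.

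Let $\varphi=\pi/4$ and $\delta=\sqrt{\kappa^*}v$, where $v$ is uniform on the unit sphere of $\mathcal H$. Since $\|\delta\|_{\max}=o_p(1)$, w.h.p. the parameter lies in $\Theta$ and $\|A\|_{\max}\le c_b$.

Take $\eta=D/\|D\|$, and let $z$ be the normalized component of $v$ orthogonal to $\eta$. The posterior density of $v$ depends only on $v'D$. It is therefore invariant under $v\mapsto2\eta\eta'v-v$, which sends $z$ to $-z$. Hence $\mathbb E(z\mid\mathcal D)=0$.

By (A.1), $v'D\to\sqrt{\kappa^*}$ and $\|D\|^2\to\kappa^*+\gamma$ in probability. Consequently,
$$\frac{(z'\delta)(\eta'\delta)}{1+\|\delta\|^2}\to\frac{\kappa^*}{1+\kappa^*}\cdot\frac{\sqrt{\gamma\kappa^*}}{\kappa^*+\gamma}=\rho_1(\gamma).$$
Bounded convergence and Lemma A.3 finish the proof. □

**Lemma A.4** *$\min_{0\le g\le1/2}\max_{0\le\mu\le1}\phi(g,\mu)\le\rho_1(\gamma)^2$.*

*Proof:* The function $\phi$ is continuous, and it is convex in $g$. The function $w(\mu)=\{\mu^{-1}+\gamma^{-1}(1-\mu)^{-1}\}^{-1}$ is concave, being half the harmonic mean of two positive affine functions. So $w(\mu)(\mu-2g)_+$ vanishes on $[0,2g]$ and is log-concave on $(2g,1)$. Hence $\phi$ is quasi-concave in $\mu$. Under these conditions on compact intervals, the theorem of Sion (1958) allows us to exchange the minimum and the maximum.

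Write $\mu=\kappa/(1+\kappa)$, so that $w=\mu\gamma/(\kappa+\gamma)$. If $\kappa\ge\gamma$, then $w\le\mu/2$, and the choice $g=w$ gives
$$\phi=w(\mu-w)=\frac{\gamma\kappa^3}{(1+\kappa)^2(\gamma+\kappa)^2}\le\rho_1(\gamma)^2.$$
If $\kappa<\gamma$, the choice $g=\mu/2$ gives $\phi=\mu^2/4$, which is less than the displayed value at $\kappa=\gamma$. Finally, $\phi(0,1)=0$. □

*Proof:* [Theorem 4.2] Put $G=(X,F)$ and $\hat G=(\sqrt TX(X'X)^{-1/2},\hat F)$. Lemma A.2 gives $\|\hat G-G\|=o_p(\sqrt T)$, so $R=G'\hat G/T=I+o_p(1)$. Since $\|E\|=O_p(\sqrt T)$,
$$(\hat A,\hat B)=Y'\hat G/T=\{L+E'G/T+o_p(1)\}R.$$

Write $\Sigma_e^{-1/2}LO_1=V\operatorname{diag}(\sqrt{\kappa_j})$, where $O_1$ is orthogonal and $V=(v_1,\dots,v_p)$ has orthonormal columns. Given $G$, the rows of $Z=\Sigma_e^{-1/2}E'GO_1/T$ are independent $N(0,O_1'G'GO_1/T^2)$. Therefore $Z'Z\to\gamma I_p$ and $V'Z\to0$ in probability. Orthonormalizing gives $Z=\sqrt\gamma(\tilde v_1,\dots,\tilde v_p)+o_p(1)$, where the $2p$ vectors $v_j,\tilde v_j$ are orthonormal.

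Define the orthonormal vectors $\check v_j=(\sqrt{\kappa_j}v_j+\sqrt\gamma\tilde v_j)/\sqrt{\kappa_j+\gamma}$. Lemma A.1(a), with $Q=W\Sigma_e^{1/2}=I+o_p(1)$, gives
$$(I+\hat\Gamma)^{-1}=\Big\{I+\sum_j(\kappa_j+\gamma)\check v_j\check v_j'\Big\}^{-1}+o_p(1).$$

By polynomial approximation, a continuous function on a compact interval is uniformly continuous in spectral norm on symmetric matrices with spectrum in that interval, whatever the dimension. The map $(1+\hat\lambda_j)^{-1}\mapsto\hat\mu_j$ extends continuously to $[0,1]$. Hence
$$\sum_j\hat\mu_j\hat v_j\hat v_j'=\sum_j\mu_j\check v_j\check v_j'+o_p(1),$$
and $\hat\mu_j=\mu_j+o_p(1)$ by Weyl's inequality. Subtract $2\hat gI$ from both sides and apply the same principle to $x_+$. Since $\Sigma^{-1}=\Sigma_e^{-1/2}(I-\sum_j\mu_jv_jv_j')\Sigma_e^{-1/2}$ and $\Sigma_e\succeq I$, we obtain
$$\|\hat\Omega_1-\Sigma^{-1}\|\le\Big\|\sum_j\{\mu_jv_jv_j'-(\mu_j-2\hat g)_+\check v_j\check v_j'\}-\hat gI\Big\|+o_p(1).$$

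The matrix on the right is block diagonal with respect to the planes spanned by $v_j,\tilde v_j$, and equals $-\hat gI$ on their complement. If $\mu_j\le2\hat g$, the $j$th block has eigenvalues $\mu_j-\hat g$ and $-\hat g$, so its norm is $\hat g$. Otherwise it has trace zero and determinant
$$-\hat g^2-\mu_j(\mu_j-2\hat g)\frac{\gamma}{\kappa_j+\gamma}=-\phi(\hat g,\mu_j).$$
The norm of the whole matrix is thus $\max_j\phi(\hat g,\mu_j)^{1/2}$. The definition of $\hat g$ and the uniform continuity of $\phi$ give the first inequality in (4.3). Lemma A.4 gives the second. □

### A.3 Case 2: All latent factors are weak

*Proof:* [Theorem 4.3] All coordinate sets below are disjoint. Choose $a_2,\dots,a_r$ with squared norms $d^2N$, using at most $N/2$ coordinates in total. For $k\ge2$, give $b_k$ exactly $N_k$ entries equal to $c_b$. Let $\tan\varphi=(N_1/N)^{1/2}$, and let $\beta\sin\varphi$ have $n_0=\lceil d^2N_1/c_b^2\rceil$ entries equal to $c_b$. Let $\eta$ be a unit vector with $\lceil\log N\rceil$ equal nonzero entries.

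Take $n_1=N_1-n_0-\lceil\log N\rceil$ further blocks, each of $n_2=\lfloor N/(4n_1)\rfloor$ coordinates. Let $z$ have one entry $n_1^{-1/2}$ in each block, at independent uniform positions. Fix $\gamma'\in(0,\gamma)$ and put
$$\delta=\sqrt{1+\gamma'}\,\eta+\sqrt{\gamma'}\,z.$$
For large $N$, the vector $b_1$ has $N_1$ nonzero entries, all bounded by $c_b$. Also $\|b_1\|^2\ge d^2N_1$ and $\|a_1\|^2\ge d^2N$. The parameter therefore lies in $\Theta$, and
$$\frac{(z'\delta)(\eta'\delta)}{1+\|\delta\|^2}=\frac{\sqrt{\gamma'(1+\gamma')}}{2(1+\gamma')}=\rho_2(\gamma').$$

Next, $\mathbb E\|\mathbb E(z\mid\mathcal D)\|^2=\mathbb E\{z'\mathbb E(z\mid\mathcal D)\}$ is the expected posterior probability of the true position in one block. Given $h$, the entries of $\|h\|D$ in that block are independent standard normals, with $\nu=\|h\|(\gamma'/n_1)^{1/2}$ added at the true position. An entry $x$ has posterior weight proportional to $e^{\nu x}$.

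By (2.2), $\nu^2/(2\log n_2)\to\gamma'/\gamma<1$ in probability. The true entry is $\nu+O_p(1)$, while the largest other entry is $(1+o_p(1))\sqrt{2\log n_2}$. So the posterior probability of the true position tends to zero in probability, and hence in mean. Apply Lemma A.3 and let $\gamma'\uparrow\gamma$. □

**Lemma A.5** *Let $\Pi$ be an orthogonal projector with $\Pi J=J$, and define $M_\pm$ by (3.3). If $\Pi\zeta=0$ and $\|\zeta\|^2\le\gamma$, then*
$$M_+\preceq\Phi(J+\zeta)\preceq M_-\preceq M_++\theta I.$$
*In particular, $\|\Phi(J+\zeta)-(M_++M_-)/2\|\le\theta/2=\rho_2(\gamma)$.*

*Proof:* Write $x=x_1+x_2$ with $x_1=\Pi x$, so that $(J+\zeta)'x=J'x_1+\zeta'x_2$. For $\lambda>0$ and $0<\lambda'<1$, Young's inequality gives
$$(1-\lambda')\|J'x_1\|^2-(1/\lambda'-1)\gamma\|x_2\|^2\le\|(J+\zeta)'x\|^2\le(1+\lambda)\|J'x_1\|^2+(1+1/\lambda)\gamma\|x_2\|^2.$$
Take $1+\lambda=(1+\theta)^2$ and $1-\lambda'=(1-\theta)^2$. Since $\gamma=\theta^2/(1-\theta^2)$,
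$$1+(1+1/\lambda)\gamma=\frac{2}{2-\theta-\theta^2},\qquad 1-(1/\lambda'-1)\gamma=\frac2{2+\theta-\theta^2}.$$
Adding $\|x\|^2$ yields $M_-^{-1}\preceq I+(J+\zeta)(J+\zeta)'\preceq M_+^{-1}$. Inversion gives the first two inequalities.

On the kernel of $\Pi$, we have $M_--M_+=\theta I$. On its range, an eigenvalue $k$ of $JJ'$ gives the eigenvalue
$$\frac1{1+(1-\theta)^2k}-\frac1{1+(1+\theta)^2k}=\frac{4\theta k}{\{1-(1-\theta^2)k\}^2+4k}\le\theta.\qquad\square$$

*Proof:* [Theorem 4.4] The matrix $W$ is diagonal with $\|W\|\le1$, and $\|W^{-1}\|\le C$ w.h.p. By Lemma A.2(c), $\Sigma^{-1}=W\Phi(WA,WB)W+o_p(1)$. In view of Lemma A.5, it suffices to show that
$$\Phi(WA,WB)=\Phi(J+\zeta)+o_p(1)\quad\text{for some }\zeta\text{ with }\Pi\zeta=0,\ \|\zeta\|^2\le\gamma. \tag{A.2}$$
By Lemma A.2(a), we may compute $S_1$ within $S_0$. Then $\hat F$ is a function of $(X,F,E_{S_0})$.

*(i) Observable loadings.* We have $\hat A=(A+\Xi)(X'X/T)^{1/2}$, where $\Xi=U'X(X'X)^{-1}$ satisfies $\|\Xi\|_F^2=O_p(N/T)$. Apply Lemma A.1(b) to $WA$ and $W(A+\Xi)$, with $\sigma\asymp\sqrt N$ and $\|WB\|^2\le c_b^2N_1$. The bound is $O_p(\sqrt{N_1/T})=o_p(1)$. Together with Lemma A.1(a), this gives
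$$\Phi(WA,WB)=\Phi(W\hat A,WB)+o_p(1).$$

*(ii) Retained noise.* Write $\hat B=BR+Z$, where $R=F'\hat F/T=I+o_p(1)$ and $Z=E'\hat F/T$. We show that $\Pi WZ=o_p(1)$ by splitting the rows into three sets. First,
$$\|Z_{S_0}\|\le\|E_{S_0}'F\|/T+\|E_{S_0}\|\|\hat F-F\|/T=O_p(\sqrt{N_1/T})+o_p(1)=o_p(1).$$

Second, for $i\notin S_0$, the variable $T\|Z_i\|^2/\sigma_{ii}$ is $\chi^2_K$. By Lemma A.2(c), w.h.p. it exceeds $x_N=2\ell+\sqrt\ell/2$ for every $i\in S_2\setminus S_0$. Moreover,
$$\mathbb E[\chi_K^21\{\chi_K^2>x_N\}]\le Cx_N^{K/2}e^{-x_N/2}=o(N_1/N).$$
Thus $\|Z_{S_2\setminus S_0}\|_F^2=o_p(N_1/T)$.

Third, let $Z^0$ be $WZ$ with the rows in $S_0\cup S_2$ set to zero. Its rows have norm at most $\tau$. For $i\notin S_0$, change the sign of $(I-P_X)E_i$ while keeping $P_XE_i$. This preserves the joint law and leaves $\hat A$, $\hat F$, $W$, $S_2$ and $\Pi$ unchanged, but it changes the sign of $Z^0_i$. Cross terms therefore vanish, and
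$$\mathbb E\|\Pi Z^0\|_F^2=\mathbb E\sum_{i\notin S_2}\Pi_{ii}\|Z_i^0\|^2\le r\tau^2\to0.$$
Here we used that $\Pi_{ii}=1$ on $S_2$ and $\operatorname{tr}\Pi\le|S_2|+r$. It follows that
$$(W\hat A,WBR)=J+\big(0,(I-\Pi)WBR\big)+o_p(1). \tag{A.3}$$

*(iii) Discarded signal.* For $i\notin S_2$, we have $\|(WB)_i\|\le\|R^{-1}\|(\tau+\|Z_i\|)$. Obtain $H$ from $(WB)_{S_2^c}$ by shrinking each row, where necessary, to length $\|R^{-1}\|\tau$. Only rows in $S_0$ change, so the change has Frobenius norm at most $\|R^{-1}\|\|Z_{S_0}\|_F=o_p(1)$.

Since $N_1\tau^2=O(1)$, we get $\|B_{S_2^c}\|_F^2=O_p(1)$. Hence $b_k$ has at least $d^2N_k/c_b^2-O_p(1)$ nonzero entries in $S_2$. Each column of $H$ therefore has at most $(1-d^2/c_b^2)N_1+O_p(1)$ nonzero entries. Uniformly over unit vectors $x\in\mathbb R^K$, the Cauchy–Schwarz inequality gives
$$\|Hx\|^2\le\sum_i\|H_i\|^2\sum_{k:H_{ik}\ne0}x_k^2\le\|R^{-1}\|^2\tau^2\{(1-d^2/c_b^2)N_1+O_p(1)\}=\gamma+o_p(1).$$

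The projector $I-\Pi$ annihilates the coordinates in $S_2$, so $\|(I-\Pi)WBR\|^2\le\gamma+o_p(1)$. Rescale the second term of (A.3) by a factor $1-o_p(1)$ so that its squared norm is at most $\gamma$, and call it $\zeta$. Step (i) and Lemma A.1(a) now give (A.2). □

### A.4 Corollaries and examples

*Proof:* [Corollary 4.1] The risk $\mathcal R_{NT}$ is nonincreasing in $T$, since observations may be discarded. We may therefore compare $T$, along subsequences, with sample sizes for which (2.2) tends to any fixed $\gamma$. The claims follow because $\rho_1$ and $\rho_2$ are positive, tend to zero as $\gamma\to0$, and tend to $1/2$ as $\gamma\to\infty$. For $\rho_1$, these limits follow from $\gamma/\{2(1+\gamma)\}\le\rho_1(\gamma)\le\min(1,\sqrt\gamma)/2$. □

*Proof:* [Corollary 5.1] In the proof of Theorem 4.1, take $\beta/\sqrt2=\{c^2-3/(2N)\}^{1/2}(1,\dots,1)'$, and note that $\kappa^*=3$. Then $\|a_1\|^2=\|b_1\|^2=c^2N$. W.h.p. all entries of both vectors are bounded and nonzero.

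With independent Gaussian data and $\Sigma_e=I$, these models satisfy Assumptions 4.1–4.5 of DUM with $q=0$ and $m_N=1$. The left sides of their conditions (4.11) and (4.15) are $N^{-1/2}$ and $O(N^{-1/2}\log N)$. The proof of Lemma A.3 provides a sequence of such models along which the truncated estimator has expected loss at least $3\sqrt3/16-o(1)$. That loss is at most 3 and at most the loss of $\hat\Omega$. Since $3\sqrt3/16>0.3$, the claim follows. □

*Proof:* [Proposition 5.1] Here $\kappa_1\to\infty$ and $\kappa_2=0$, so $\hat\Omega_1$ is consistent by (4.3).

For the second claim, write $\hat A=(1+o_p(1))(b+\Xi)$ with a scalar prefactor. Given $(X,\hat U)$, the vector $\Xi$ is $N(0,(I+bb')/X'X)$. Thus $\|\Xi\|=O_p(1)$, and its component orthogonal to $b$ and $\tilde b$ has squared length $\gamma+o_p(1)$.

The Gram matrix of $(\hat A,\tilde b)$ therefore has determinant at least $(\gamma-o_p(1))\|b\|^2$ and trace $(2+o_p(1))\|b\|^2$. Its smaller eigenvalue is at least $\gamma/2-o_p(1)$. So the second largest eigenvalue of $\tilde\Sigma$ is at least $1+\gamma/2-o_p(1)$, while that of $\Sigma$ is one. Weyl's inequality, applied to the inverses, gives the bound. □
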